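# Robust Sequential Change-Point Detection: A Proof by Geometric Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the false-alarm and delay guarantees of Cao and Xie [1] for CUSUM procedures designed by convex optimization, where the Gaussian parameters before and after the change lie in uncertainty sets. Each guarantee follows by taking the expectation of one pathwise inequality and summing a geometric series. The proof needs no optional stopping, reduction to one-sided tests, or overshoot estimate. The one-sample moment bounds, which [1] quotes from earlier work, are proved directly. The resulting delay bound is non-asymptotic and uniform over the uncertainty sets. The proof also shows that a correction term in the design of the quadratic detector can be deleted.

## I. Introduction

In quality control, network monitoring and similar tasks, data arrive one at a time, and an alarm should be raised soon after their distribution changes. A procedure is judged by its average run length (ARL) when nothing changes and by its expected detection delay (EDD) after a change.

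For two known distributions, Page's CUSUM procedure [2] gives the best trade-off between these quantities [3], [4]. For two uncertainty classes, a CUSUM procedure tuned to a least favorable pair remains exactly or asymptotically optimal under stochastic boundedness conditions [5]–[7]. Cao and Xie [1] compute the CUSUM score for Gaussian classes by convex optimization, using the detectors of [8]–[10]. Their main result (Theorems 1 and 2 of [1]) concerns a change in the mean. It says that a threshold $b$ gives ARL at least $e^b(1-\epsilon^*)/\epsilon^*$ and worst-case EDD at most $(1+o(1))\,b/(1-\epsilon^*)$, where $\epsilon^*<1$ is determined by the optimization problem. Their two corollaries give the same bounds when the covariance also changes.

The proof in [1] quotes moment bounds from [8], [10] and analyzes an auxiliary one-sided test, using Wald's identity and the limiting overshoot [11] for the delay. It then applies Lorden's reduction [3, Theorem 2]. Shorter routes can be assembled from the literature. For the ARL, the shortest we know is the e-detector argument of Shin, Ramdas and Rinaldo [12, Section 2.4] (see also [13]), which rests on optional stopping. For the delay, one can combine Wald's identity with Lorden's overshoot inequality [14], or use a law of large numbers and a blocking argument, as Lai does [15].

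In this paper, we use the strict inequality $\epsilon^*<1$ in place of these tools. The relevant exponential moment of a window of $n$ observations is at most $(\epsilon^*)^n$. We can therefore add up the contributions of *all* window lengths, and we never have to study a random walk at a stopping time. One geometric series then bounds both the ARL and the EDD. Table I compares the ingredients. The Appendix contains complete proofs and relies on none of the cited results.

**Table I.** Ingredients of the proofs.

| Step | Proof in [1] | Shortest alternative known to us | This paper |
|---|---|---|---|
| ARL | Tail bound for a one-sided test, Lorden's reduction | Sum over starting times, optional stopping | Sum over starting times, geometric series |
| EDD | Wald's identity, renewal theory, Lorden's reduction | Wald's identity and overshoot bound, or law of large numbers and blocking | The same series |
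| Moments, mean change | [8, Theorem 2.1] | First-order optimality | First-order optimality |
| Moments, covariance change | [10, Proposition 4.1] | The same proposition | Jensen's inequality, one Gaussian integral |

The individual devices have clear precedents. The series $\sum_n(\epsilon^*)^n$ appears in the analysis of the one-sided test in [1]. Summing over starting times $k$, with $\{T\ge k\}$ independent of the later data, is the step used in [12] and in the usual proof of Wald's identity. Bounding an expected sample size by summing exponential tail bounds goes back at least to Chernoff [16]. The moment computation for the mean is the Gaussian case of [8], [9]. Adding independent noise and applying Jensen's inequality is the standard way to compare Gaussian laws in the convex order (see [17] for such comparisons). Our contribution is the short proof obtained by combining these devices, together with the removal of the correction term, which we have not seen elsewhere.

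## II. Formulation

### A. General setup

Let $\xi_1,\xi_2,\ldots$ be independent random vectors in $\mathbb R^d$, and let $\mathcal F_t=\sigma(\xi_1,\ldots,\xi_t)$, with $\mathcal F_0$ trivial. Under $\mathbb P_\infty^{\nu_0}$, every $\xi_i$ has law $\nu_0$. Under $\mathbb P_k^{\nu_0,\nu_1}$, the law of $\xi_i$ is $\nu_0$ for $i<k$ and $\nu_1$ for $i\ge k$. The ARL of a stopping time $T$ is $\mathbb E_\infty^{\nu_0}[T]$. Its worst-case EDD in Lorden's sense is

$$
\mathrm{WDD}(T)=\sup_{k\ge1}\ \operatorname{ess\,sup}\ \mathbb E_k^{\nu_0,\nu_1}\big[(T-k+1)^+\mid\mathcal F_{k-1}\big].\tag{1}
$$

The CUSUM procedure with score $f:\mathbb R^d\to\mathbb R$ and threshold $b$ is

$$
T=\inf\Big\{t\ge1:\ \max_{1\le k\le t}\sum_{i=k}^t f(\xi_i)\ge b\Big\},\qquad \inf\emptyset=\infty.\tag{2}
$$

We consider the two models of [1]. In both, $\chi=0$ labels the pre-change class and $\chi=1$ the post-change class.

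*Mean change:* A positive definite matrix $\Sigma$ and convex sets $\mathcal M_0,\mathcal M_1\subset\mathbb R^d$ are given. The classes are $\mathcal P_\chi=\{\mathcal N(\mu,\Sigma):\mu\in\mathcal M_\chi\}$.

*Covariance matrix change:* For each $\chi$, two nonempty convex compact sets are given. The set $\mathcal U_\chi$ consists of positive definite $d\times d$ matrices. The set $\mathcal Z_\chi$ consists of positive semidefinite $(d+1)\times(d+1)$ matrices with last diagonal entry $1$. Writing $[\mu;1]$ for $\mu$ with a $1$ appended, the classes are

$$
\mathcal G_\chi=\big\{\mathcal N(\mu,\Theta):\ \Theta\in\mathcal U_\chi,\ [\mu;1][\mu;1]^\top\in\mathcal Z_\chi\big\}.\tag{3}
$$

Equation (13) of [1] prints the mean as $[u;1]$. We read it as $u$, as the dimensions require.

## III. Main results

### A. Guarantees for detecting mean change

The procedure of [1] is built from a closest pair

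$$
(\mu_0^*,\mu_1^*)\in\operatorname*{arg\,min}_{\mu_0\in\mathcal M_0,\ \mu_1\in\mathcal M_1}(\mu_1-\mu_0)^\top\Sigma^{-1}(\mu_1-\mu_0).\tag{4}
$$

Put

$$
\lambda=\tfrac18(\mu_1^*-\mu_0^*)^\top\Sigma^{-1}(\mu_1^*-\mu_0^*),\qquad \epsilon^*=e^{-\lambda}.\tag{5}
$$

We assume $\lambda>0$, since the guarantees are empty when $\epsilon^*=1$. Let $\nu_\chi^*=\mathcal N(\mu_\chi^*,\Sigma)$ and $L^*=\log(d\nu_1^*/d\nu_0^*)$. (In [1], $L^*$ is called the likelihood ratio, but it is used there as the logarithm.) Let $T_1$ be the procedure (2) with $f=\frac12L^*$.

**Theorem 1 (ARL).** *For every real $b$ and every $\nu_0\in\mathcal P_0$,*

$$
\mathbb E_\infty^{\nu_0}[T_1]\ge e^b\,\frac{1-\epsilon^*}{\epsilon^*}.\tag{6}
$$

*In particular, the ARL is at least $\gamma>0$ whenever $b\ge b_\gamma:=\log\gamma+\log\frac{\epsilon^*}{1-\epsilon^*}$.*

**Remark 1.** This is exactly the bound of [1]. Optional stopping gives the larger bound $e^b/\epsilon^*$. The constant factor between the two has no effect on the first-order delay.

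**Theorem 2 (EDD).** *For every $b>0$, $\nu_0\in\mathcal P_0$ and $\nu_1\in\mathcal P_1$,*

$$
\mathrm{WDD}(T_1)\le\Big\lceil\frac b\lambda\Big\rceil+\frac1{1-\epsilon^*}\le\frac{b+2}{1-\epsilon^*}.\tag{7}
$$

*Hence $\mathrm{WDD}(T_1)\le\frac{b}{1-\epsilon^*}(1+o(1))$ as $b\to\infty$. With $b=b_\gamma$, the ARL is at least $\gamma$ and $\mathrm{WDD}(T_1)\le\frac{\log\gamma}{1-\epsilon^*}(1+o(1))$ as $\gamma\to\infty$.*

**Remark 2.** The asymptotic statements are Theorem 2 of [1]. Bound (7) is stronger: it holds at every positive threshold, it is uniform in $\nu_0$ and $\nu_1$, and its slope $1/\lambda$ is smaller than $1/(1-\epsilon^*)$. The proofs of (6) and (7) also apply unchanged when the law of $\xi_i$ varies with $i$ inside the appropriate class.

**Remark 3.** The method also reaches the sharp first-order rate. Let $a=\mathbb E_{\xi\sim\nu_1}[\frac12L^*(\xi)]$, which is at least $2\lambda$. Applying the same two arguments to multiples of the score gives, as $b\to\infty$,

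$$
\log\mathbb E_\infty^{\nu_0}[T_1]\ge2b-O(\sqrt b),\qquad \mathrm{WDD}(T_1)\le\frac ba+O(\sqrt b).\tag{8}
$$

The second bound is the delay estimate in Remark 3 of [1]. By (8), a suitable threshold $b=(\frac12+o(1))\log\gamma$ gives ARL at least $\gamma$ and delay at most $(1+o(1))\log\gamma/(4\lambda)$. Since $4\lambda=\mathrm{KL}(\nu_1^*\|\nu_0^*)$, this is the known minimax rate [3], [6].

### B. Guarantees for detecting covariance change

We first recall the quadratic detector of [1], which comes from [9], [10]. For each $\chi$, fix a matrix $\bar\Theta_\chi$ with $\bar\Theta_\chi\succeq\Theta$ for all $\Theta\in\mathcal U_\chi$, and numbers $\beta_\chi\in(0,1)$ and $\delta_\chi\ge0$. Let $\mathcal H_\chi$ be the set of pairs $(h,H)$, with $h\in\mathbb R^d$ and $H$ symmetric, such that $-\beta_\chi\bar\Theta_\chi^{-1}\preceq H\preceq\beta_\chi\bar\Theta_\chi^{-1}$. For such a pair, put

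$$
K_\chi=\bar\Theta_\chi^{1/2}H\bar\Theta_\chi^{1/2},\qquad
Q_\chi=\begin{bmatrix}H&h\\h^\top&0\end{bmatrix}+[H,h]^\top(\bar\Theta_\chi^{-1}-H)^{-1}[H,h].
$$

With $\|\cdot\|$ and $\|\cdot\|_F$ the spectral and Frobenius norms, define

$$
\begin{aligned}
\Phi_\chi(h,H;\Theta)={}&-\tfrac12\log\det(I-K_\chi)+\tfrac12\operatorname{Tr}\big((\Theta-\bar\Theta_\chi)H\big)\\
&+\tfrac12\max_{Z\in\mathcal Z_\chi}\operatorname{Tr}(ZQ_\chi)+\frac{\delta_\chi(2+\delta_\chi)}{2(1-\|K_\chi\|)}\|K_\chi\|_F^2 .
\end{aligned}\tag{9}
$$

The detector is built from a saddle point $(h_*,H_*;\Theta_0^*,\Theta_1^*)$ of

$$
\mathcal{SV}=\min_{(h,H)\in\mathcal H_0\cap\mathcal H_1}\ \max_{\Theta_0\in\mathcal U_0,\ \Theta_1\in\mathcal U_1}\ \tfrac12\big[\Phi_0(-h,-H;\Theta_0)+\Phi_1(h,H;\Theta_1)\big].\tag{10}
$$

With $c_0=\Phi_0(-h_*,-H_*;\Theta_0^*)$ and $c_1=\Phi_1(h_*,H_*;\Theta_1^*)$, it is

$$
\phi^*(x)=\tfrac12x^\top H_*x+h_*^\top x+\tfrac12(c_0-c_1).\tag{11}
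$$

Let $T_2$ be the procedure (2) with $f=-\phi^*$. In this model we set $\lambda=-\mathcal{SV}$ and $\epsilon^*=e^{-\lambda}$, and we again assume $\lambda>0$.

**Corollary 1 (ARL).** *The conclusions of Theorem 1 hold for $T_2$ and every $\nu_0\in\mathcal G_0$.*

**Corollary 2 (EDD).** *The conclusions of Theorem 2 hold for $T_2$ and every $\nu_0\in\mathcal G_0$, $\nu_1\in\mathcal G_1$.*

**Remark 4.** In [1], $\delta_\chi$ must satisfy $\|\Theta^{1/2}\bar\Theta_\chi^{-1/2}-I\|\le\delta_\chi$ for all $\Theta\in\mathcal U_\chi$. Our proof does not use this condition. One may therefore take $\delta_\chi=0$, which deletes the last term of (9) and can only decrease $\epsilon^*$.

## IV. Numerical example

We illustrate Remark 4 by evaluating the bounds in one case. No simulation is involved. Take zero means, $d=30$, $\gamma=5000$, $\beta_0=\beta_1=0.9$, and

$$
\mathcal U_0=\{I\},\qquad \mathcal U_1=\{\Theta:\tfrac18I\preceq\Theta\preceq\tfrac12I\}.
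$$

Let $\bar\Theta_0=I$, $\bar\Theta_1=\frac12I$ and $\delta_0=0$. The smallest $\delta_1$ allowed in [1] is $\frac12$. By convexity and rotation invariance, (10) has a minimizer with $h=0$ and $H=sI$. For $s\ge0$, the inner maximum equals

$$
\frac d4\left[-\log\big((1+s)(1-s/2)\big)+\frac{\delta_1(2+\delta_1)s^2}{4-2s}\right].
$$

Table II lists the minimizers and the resulting guarantees. For $\delta_1=0$ the minimizer is exactly $s=\frac12$, and $\epsilon^*=(8/9)^{d/4}$ is the Hellinger affinity of $\mathcal N(0,I)$ and $\mathcal N(0,\frac12I)$.

**Table II.** Guarantees at ARL at least 5000 (rounded values).

| | $s$ | $\epsilon^*$ | $b_\gamma$ | First bound in (7) |
|---|---|---|---|---|
| $\delta_1=1/2$ | 0.27 | 0.602 | 8.93 | 20.5 |
| $\delta_1=0$ | 0.50 | 0.413 | 8.17 | 11.7 |

## V. Conclusions and future work

Both theorems and both corollaries of [1] follow from two one-sample moment bounds and a geometric series. Normality enters only through the moment bounds, so (6) and (7) hold for any score and any classes that satisfy (12) below. A natural next question is whether the sub-Gaussian quadratic detectors of [10] admit a similar simplification.

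## Appendix

Write $T$ for the procedure under study, $f$ for its score, and $\epsilon=\epsilon^*=e^{-\lambda}$. In each model we will verify that all admissible $\nu_0$ and $\nu_1$ satisfy

$$
\mathbb E_{\xi\sim\nu_0}\big[e^{f(\xi)}\big]\le\epsilon,\qquad \mathbb E_{\xi\sim\nu_1}\big[e^{-f(\xi)}\big]\le\epsilon.\tag{12}
$$

Let $S_{k,n}=f(\xi_k)+\cdots+f(\xi_{k+n-1})$ be the sum over the window of length $n\ge1$ that starts at $k$. It is independent of $\mathcal F_{k-1}$. Since its terms are independent, (12) gives

$$
\mathbb E_\infty^{\nu_0}\big[e^{S_{k,n}}\big]\le\epsilon^n,\qquad \mathbb E_k^{\nu_0,\nu_1}\big[e^{-S_{k,n}}\big]\le\epsilon^n.\tag{13}
$$

All series below have nonnegative terms, so expectations may be taken term by term.

***Proof of Theorem 1.*** We first verify (12). Put $w=\Sigma^{-1}(\mu_1^*-\mu_0^*)$, so that $w^\top\Sigma w=8\lambda$ and

$$
f(x)=\tfrac12w^\top(x-\mu_0^*)-2\lambda=\tfrac12w^\top(x-\mu_1^*)+2\lambda .
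$$

Because $\mathcal M_\chi$ is convex, moving $\mu_\chi^*$ toward any $\mu_\chi\in\mathcal M_\chi$ cannot decrease the objective in (4). Differentiating along these two segments gives

$$
w^\top(\mu_0-\mu_0^*)\le0\le w^\top(\mu_1-\mu_1^*).
$$

Thus $f(\xi)$ under $\nu_0$ and $-f(\xi)$ under $\nu_1$ are both normal, with mean at most $-2\lambda$ and variance $2\lambda$. Each expectation in (12) is therefore at most $e^{-2\lambda+\lambda}=\epsilon$.

For (6), we may assume that $T<\infty$ almost surely under $\mathbb P_\infty^{\nu_0}$, since otherwise the ARL is infinite. At the alarm, some window that started at a time $k\le T$ has sum at least $b$. Hence

$$
e^b\le\sum_{k\ge1}\mathbf 1\{T\ge k\}\sum_{n\ge1}e^{S_{k,n}}.\tag{14}
$$

The event $\{T\ge k\}$ belongs to $\mathcal F_{k-1}$, so it is independent of $S_{k,n}$. Taking expectations and using (13),

$$
e^b\le\sum_{k\ge1}\mathbb P_\infty^{\nu_0}(T\ge k)\sum_{n\ge1}\epsilon^n=\mathbb E_\infty^{\nu_0}[T]\,\frac{\epsilon}{1-\epsilon}.\qquad\blacksquare
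$$

***Proof of Theorem 2.*** Let $m=\lceil b/\lambda\rceil\ge1$, so that $e^b\epsilon^m\le1$. If $n\ge1$ and $T\ge k+n$, then there was no alarm at time $k+n-1$, and so $S_{k,n}<b$. Hence

$$
(T-k+1)^+=\sum_{n\ge0}\mathbf 1\{T\ge k+n\}\le m+\sum_{n\ge m}e^{\,b-S_{k,n}}.\tag{15}
$$

The right side is independent of $\mathcal F_{k-1}$. By (13), for every $k$ and almost surely,

$$
\mathbb E_k^{\nu_0,\nu_1}\big[(T-k+1)^+\mid\mathcal F_{k-1}\big]\le m+\frac{e^b\epsilon^m}{1-\epsilon}\le m+\frac1{1-\epsilon}.
$$

This is the first inequality in (7). The second follows from $m\le b/\lambda+1$ and $\lambda\ge1-e^{-\lambda}=1-\epsilon$. The asymptotic statements follow from (7), Theorem 1 and $b_\gamma=\log\gamma+O(1)$. $\blacksquare$

***Proof of Corollaries 1 and 2.*** The arguments based on (14) and (15) use the model only through (12), so it is enough to verify (12) for $f=-\phi^*$.

Let $(h,H)\in\mathcal H_\chi$, let $q(x)=\frac12x^\top Hx+h^\top x$, and let $\xi\sim\mathcal N(\mu,\Theta)\in\mathcal G_\chi$. We claim that

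$$
\log\mathbb E\big[e^{q(\xi)}\big]\le\Phi_\chi(h,H;\Theta).\tag{16}
$$

We drop the index $\chi$ while proving this. Take $\eta\sim\mathcal N(0,\bar\Theta-\Theta)$, possibly degenerate, independent of $\xi$. Then $\xi+\eta\sim\mathcal N(\mu,\bar\Theta)$. Because $q$ is quadratic,

$$
q(\xi)=\mathbb E[q(\xi+\eta)\mid\xi]+\tfrac12\operatorname{Tr}\big((\Theta-\bar\Theta)H\big).
$$

Exponentiating and applying the conditional Jensen inequality gives

$$
\log\mathbb E\big[e^{q(\xi)}\big]\le\log\mathbb E\big[e^{q(\xi+\eta)}\big]+\tfrac12\operatorname{Tr}\big((\Theta-\bar\Theta)H\big).\tag{17}
$$

Put $g=H\mu+h=[H,h][\mu;1]$ and $A=\bar\Theta^{-1}-H$. The matrix $A$ is positive definite because $\beta<1$. Completing the square,

$$
\mathbb E\big[e^{q(\xi+\eta)}\big]=\frac{e^{q(\mu)}}{\sqrt{\det(2\pi\bar\Theta)}}\int_{\mathbb R^d} e^{g^\top z-\frac12z^\top Az}\,dz=\frac{\exp\big(q(\mu)+\frac12g^\top A^{-1}g\big)}{\sqrt{\det(I-K)}}.
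$$

The last exponent equals $\frac12\operatorname{Tr}(ZQ)$ for $Z=[\mu;1][\mu;1]^\top\in\mathcal Z$. So the right side of (17) is at most the sum of the first three terms of (9). The fourth term is nonnegative, which proves (16).

The objective in (10) is a function of $\Theta_0$ plus a function of $\Theta_1$. At the saddle point, therefore, $\Phi_0(-h_*,-H_*;\Theta)\le c_0$ on $\mathcal U_0$ and $\Phi_1(h_*,H_*;\Theta)\le c_1$ on $\mathcal U_1$. Applying (16) to $(-h_*,-H_*)\in\mathcal H_0$ and to $(h_*,H_*)\in\mathcal H_1$ gives

$$
\log\mathbb E_{\xi\sim\nu_0}\big[e^{-\phi^*(\xi)}\big]\le c_0-\frac{c_0-c_1}2,\qquad
\log\mathbb E_{\xi\sim\nu_1}\big[e^{\phi^*(\xi)}\big]\le c_1+\frac{c_0-c_1}2.
$$

Both right sides equal $\frac12(c_0+c_1)=\mathcal{SV}=\log\epsilon$. This is (12). $\blacksquare$

***Proof of (8) in Remark 3.*** Multiplying $f$ and $b$ by the same positive number does not change $T_1$. The ARL argument uses only the first inequality in (12), and the delay argument uses only the second. Each works with any $\epsilon\in(0,1)$.

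For $0<\theta<1$, the means and variance found in the proof of Theorem 1 give

$$
\mathbb E_{\xi\sim\nu_0}\big[e^{(2-\theta)f(\xi)}\big]\le e^{-\lambda\theta(2-\theta)}\le e^{-\lambda\theta},\qquad
\mathbb E_{\xi\sim\nu_1}\big[e^{-\theta f(\xi)}\big]=e^{-\theta(a-\lambda\theta)},
$$

where $a\ge2\lambda$ and hence $a-\lambda\theta\ge\lambda$. Apply the ARL argument to $(2-\theta)f$ and the delay argument to $\theta f$. Using $e^x-1\ge x$ and $1/(1-e^{-x})\le1+1/x$ for $x>0$, we obtain

$$
\mathbb E_\infty^{\nu_0}[T_1]\ge\lambda\theta\,e^{(2-\theta)b},\qquad
\mathrm{WDD}(T_1)\le\frac{b}{a-\lambda\theta}+2+\frac1{\lambda\theta}.
$$

Taking $\theta=b^{-1/2}$ for $b>1$ gives (8). $\blacksquare$
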